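\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\gap}{\mathcal E}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Sharp Optimality Gaps for Risk-Sensitive Variational Bayes\\ from a Single Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
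\maketitle

\begin{abstract}
Risk-sensitive variational Bayes (RSVB) selects a decision by optimizing a variational approximation of the posterior entropic risk. Jaiswal, Honnappa and Rao bounded its optimality gap by a multiple of the posterior contraction rate. Their theorem needs tests with sub-Gaussian errors at every radius, and they left the Markowitz problem open for this reason. We prove that one test at one radius, together with a prior moment condition, is enough for mean-field and for log-concave variational families. For general families it is not enough. The proof rests on a tail inequality for stationary points of the mean-field objective, which holds for arbitrary targets and any number of blocks. We also sharpen the gap bound itself. It has exponential confidence, gives fast rates under curvature, and depends on the risk sensitivity $\gamma$ through an additive term $\gamma/n$. A matching lower bound shows that each term is needed. In the newsvendor problems the gap improves from $\sqrt{\log n/n}$ to $1/n$. In the Markowitz problem we show that the tests sought in earlier work do not exist, and that mean-field RSVB nevertheless attains the minimax gap $p/n$ with $p\le cn$ assets and unknown mean and covariance.
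\end{abstract}

\section{Introduction}

Let $\Pi_n$ be the posterior distribution of a parameter $\theta$ after $n$ observations, and let $R(a,\theta)$ be the risk of an action $a\in\cA$. A Bayesian with risk sensitivity $\gamma>0$ solves
\begin{equation}\tag{SO}
\min_{a\in\cA}\ \frac1\gamma\log\E_{\Pi_n}\big[e^{\gamma R(a,\theta)}\big].
\end{equation}
By the Donsker--Varadhan formula, this objective is the supremum of $\E_Q R(a,\theta)-\gamma^{-1}\KL(Q\|\Pi_n)$ over distributions $Q$. Jaiswal, Honnappa and Rao~\cite{JHR} restrict the supremum to a tractable family $\cQ$ and call the resulting method \emph{risk-sensitive variational Bayes} (RSVB).

Their main result\footnote{Statements in~\cite{JHR} are cited with the numbering of the long arXiv version.} \cite[Theorems 4.1--4.3]{JHR} concerns the RSVB decision $\hat a_\gamma$ when the data are drawn under a parameter $\theta_0$. For fixed $\gamma$ and large $n$, with probability at least $1-1/\tau$,
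\begin{equation}\label{eq:old}
R(\hat a_\gamma,\theta_0)-\min_{a}R(a,\theta_0)\le 2\tau\big[M(\gamma)\e_n^2+M\eta_n^R(\gamma)\big]^{1/2}.
\end{equation}
Here $\e_n$ is the posterior contraction rate and $\eta_n^R(\gamma)$ is a variational error. The key hypothesis is that, for \emph{every} $\e>\e_n$, there is a test with errors $e^{-Cn\e^2}$ against parameters whose risk function is $\e$-far from the true one.

When the risk is unbounded, this hypothesis is much stronger than what the exact posterior needs. Two Gaussian variances that differ by a large amount $\e$ can be separated only with errors of order $e^{-Cn\log\e}$. The concluding section of~\cite{JHR} names the construction of such tests as the obstacle to treating Markowitz portfolio selection. It also asks for the explicit dependence of the gap on $\gamma$, and for an extension to local latent variables. We address all three questions. Our contributions are the following.

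\begin{enumerate}
\item We prove a tail inequality for variational approximations (Theorem~\ref{thm:tail}). Let $Q$ be a stationary point of the mean-field objective for a target $\nu$, or any log-concave distribution. Let $K=\KL(Q\|\nu)$, and let $d$ be a norm of $\theta-\theta_0$. If $\nu(d>s)\le e^{-L}$, then for all integers $k\ge1$,
\[
Q(d>12ks)\le\Big(\frac{5(K+1)}{L}\Big)^{k}+2e^{6(K+1)-L}.
\]
The usual change-of-measure argument gives only the first power of $K/L$.

\item We deduce that, for these two kinds of family, a single test at radius $\e$ and a prior moment condition bound the root mean square error of the RSVB posterior by $400\e$ (Theorem~\ref{thm:one}). This covers ordinary variational Bayes, and models with local latent variables. For general families the conclusion is false: the decision can be inconsistent although the variational error is $O(1/n)$ (Proposition~\ref{prop:fail}).

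\item For arbitrary families, under the testing conditions of~\cite{JHR}, we replace~\eqref{eq:old} by
\[
R(\hat a_\gamma,\theta_0)-\min_aR(a,\theta_0)\lesssim\Big(\e_n+\sqrt{\eta_n}+\sqrt{\frac tn}+\frac\gamma n\Big)^{1/(1-\beta)}.
\]
This holds with probability $1-Ce^{-t}$, for all $n$ and simultaneously for all $\gamma\ge0$ (Theorems~\ref{thm:all} and~\ref{thm:gap}). Here $\eta_n$ is an exponential-moment version of the variational error. The exponent $\beta$ measures curvature: $\beta=0$ is always allowed, and $\beta=1/2$ for smooth strongly convex risks. Proposition~\ref{prop:lower} gives a matching lower bound.

\item We give two applications.
\begin{enumerate}
\item In both newsvendor models of~\cite{JHR}, with the same priors and variational families, the gap in value improves from $(\log n/n)^{1/2}$ to $1/n$. The gap in decision improves from $(\log n/n)^{1/4}$ to $n^{-1/2}$.
\item In the Gaussian Markowitz problem, tests at every radius do not exist. Mean-field RSVB still has the minimax gap $p/n$ for $p\le cn$ assets, although the model has about $p^2/2$ parameters (Theorem~\ref{thm:mark}).
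\end{enumerate}
\end{enumerate}

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:setup} gives the setting and assumptions. The general theorems are in Section~\ref{sec:main}, their special cases in Section~\ref{sec:special}, and the applications in Section~\ref{sec:app}. Proofs are in the appendix.

\section{Existing literature and the present work}\label{sec:lit}

Bayesian decisions under posterior risk measures were studied by Wu, Zhu and Zhou~\cite{WZZ}, who work with the exact posterior. Loss-calibrated variational inference was introduced in~\cite{LHG}, and its consistency was proved in~\cite{JHR2}. The closest result to ours is~\eqref{eq:old}. Plummer~\cite{Pl2} studies how much a posterior can be perturbed without spoiling its Bayes action, which is a different question from the sampling behavior of the gap. For portfolios, Lai, Xing and Chen~\cite{LXC} give a Bayesian treatment of the mean--variance problem. Nguyen, Ridgway and Vernade~\cite{NRV} prove consistency of a related variational method that approximates the joint law of the parameter and the next return.

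Contraction rates for exact posteriors follow from prior mass and a test at one radius~\cite{GGV}. The variational counterpart, due to Zhang and Gao~\cite{ZG}, asks for tests and sieves at all larger radii; see also~\cite{PBY,YPB}. Tempering the likelihood removes the tests~\cite{AR,YPB}, but it changes the posterior and gives bounds in R\'enyi divergence, which need not control an unbounded risk. The proof of Theorem~\ref{thm:all} follows the change-of-measure scheme of~\cite{ZG}. It uses the observation of Ohn and Lin~\cite{OL} that a separate prior mass condition is unnecessary. Our rescaling of the prior, which removes logarithmic factors, is a form of the prior mass ratio in \cite[Theorem 2.4]{GGV}. Our curvature condition is modeled on margin conditions~\cite{MT} and on perturbation bounds for minimizers~\cite{BS}.

Ray and Szab\'o~\cite{RS} transfer a single exponential posterior bound to a variational approximation, by an inequality of the form $Q(E)\lesssim(K+1)/L$. Nguyen et al.~\cite{NWGA} use it to prove consistency whenever $K$ is bounded. This inequality is our starting point. It controls probabilities, but a decision depends on expectations under $Q$, and Proposition~\ref{prop:fail} shows that bounded $K$ does not control those. Han and Yang~\cite{HY} and Yao and Yang~\cite{YY} obtain exponential tail bounds for mean-field approximations from the factorized structure, under testing conditions over a range of radii. Gaussian tail bounds are known for smooth, strongly log-concave targets~\cite{SWGN}. The stationarity equation we use is standard; see~\cite{Pl1} for a recent use of it to study bias.

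Theorem~\ref{thm:tail} combines that equation with the stopping-time argument of Hoffmann-J{\o}rgensen~\cite{HJ}. The step we believe to be new is a size-biasing argument, which controls the largest block without a union bound. The log-concave half of the theorem is a short consequence of Borell's lemma~\cite{Bo}.

\section{Problem Setup}\label{sec:setup}

The sample $X=(\xi_1,\dots,\xi_n)$ has law $P_\theta^n$, with densities $p_\theta^n$ that are jointly measurable in the data and in $\theta\in\Theta$. The true parameter is $\theta_0$ and the prior is $\Pi$. We write $\E_\theta$ for expectation under $P_\theta^n$, and use the subscript $0$ for $\theta_0$. Probabilities of data events refer to $P_0^n$. Until Section~\ref{sec:app}, the observations need not be independent and every object may depend on $n$.

\subsection{The RSVB procedure}

Call $Q\in\cQ$ \emph{admissible} if $\KL(Q\|\Pi_n)<\infty$ and every $R(a,\cdot)$ is $Q$-integrable. For $\gamma>0$ set
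\begin{equation}\tag{RSVB}
F_\gamma(a)=\sup_{Q\text{ admissible}}\big\{\E_QR(a,\theta)-\gamma^{-1}\KL(Q\|\Pi_n)\big\}.
\end{equation}
An \emph{RSVB posterior} $Q_{a,\gamma}$ is a maximizer, and an \emph{RSVB decision} $\hat a_\gamma$ is a minimizer of $F_\gamma$. For $\gamma=0$, we let $Q_{a,0}$ be one admissible minimizer of $\KL(Q\|\Pi_n)$, the same for all $a$, and let $\hat a_0$ minimize the expected risk under it. As in~\cite{JHR}, we take these optimizers to exist. Our bounds hold for every choice of them.

\subsection{Notation and definitions}

Fix a minimizer $a_0$ of $R(\cdot,\theta_0)$, and put
\[
\gap(a)=R(a,\theta_0)-R(a_0,\theta_0),\qquad \Delta_a(\theta)=R(a,\theta)-R(a,\theta_0).
\]
Thus $\gap(a)$ is the optimality gap in value. A \emph{test} is a measurable function of $X$ with values in $[0,1]$. The R\'enyi divergence is $D_{1+\lambda}(P_0^n\|P_\theta^n)=\lambda^{-1}\log\E_0(p_0^n/p_\theta^n)^\lambda$.

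For a probability measure $Q$ and a finite measure $\nu$, let $\KL(Q\|\nu)=\E_Q\log(dQ/d\nu)$, or $+\infty$ if $Q\not\ll\nu$. For measurable $g\ge0$, Jensen's inequality gives
\begin{equation}\label{eq:DV}
\E_Qg\le\KL(Q\|\nu)+\log\int e^g\,d\nu.
\end{equation}
Fix a number $w>0$, which enters only the analysis, and define
\[
\bar\Pi=w\Pi,\qquad \Lambda(d\theta)=\frac{p_\theta^n(X)}{p_0^n(X)}\,\bar\Pi(d\theta).
\]
The choice $w=1$ gives the usual conditions. In a $k$-dimensional model we take $w=n^{k/2}$. Since $\KL(Q\|\Lambda)=\KL(Q\|\Pi_n)-\log\Lambda(\Theta)$,
\begin{equation}\label{eq:opt}
Q_{a,\gamma}\ \text{ minimizes }\ \KL(Q\|\Lambda)-\gamma\E_Q\Delta_a\ \text{ over admissible }Q.
\end{equation}

\begin{definition}[Additive distance]
Let $\Theta=\Theta_1\times\dots\times\Theta_m$. A function $d$ is an additive distance if $d(\theta)=\|\sum_{i=1}^mu_i(\theta_i)\|$ for measurable maps $u_i$ from $\Theta_i$ into a separable Banach space.
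\end{definition}

In Euclidean space, every seminorm of $\theta-\theta_0$ is additive for every partition of the coordinates into blocks. If $R(a,\theta)$ is a sum of functions of $(a,\theta_i)$, each continuous on a compact metric space $\cA$, then $\sup_a|\Delta_a|$ is additive.

\begin{definition}[Stationary product measure]
A product probability measure $Q$ on $\Theta_1\times\dots\times\Theta_m$ is stationary for $\nu$ if $K=\KL(Q\|\nu)<\infty$ and $\E_Q[\log(dQ/d\nu)\mid\theta_i]=K$ almost surely, for every $i$.
\end{definition}

These are the equations satisfied at a fixed point of coordinate ascent. Global optimality is not required.

\subsection{Assumptions}

The first assumption names the distance in which errors are measured.

\begin{assumption}[Risk]\label{as:risk}
There are a measurable $d:\Theta\to[0,\infty)$ and constants $B>0$, $\beta\in[0,1)$ such that, for all $a\in\cA$,
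\[
|\Delta_a|\le d,\qquad \Delta_{a_0}-\Delta_a\le B\,\gap(a)^\beta\,d.
\]
\end{assumption}

The second inequality follows from the first with $\beta=0$ and $B=2$. So the choice $d=\sup_a|\Delta_a|$ made in~\cite{JHR} is covered with no further condition. The next assumption says that $\cQ$ has one good member.

\begin{assumption}[Variational error]\label{as:var}
There are $\lambda\in(0,1]$, $\eta_n\ge0$ and $Q_n\in\cQ$ with $\E_{Q_n}d<\infty$ and
\begin{equation}\label{eq:var}
\E_0\exp\{\lambda\KL(Q_n\|\Lambda)\}\le e^{\lambda n\eta_n}.
\end{equation}
\end{assumption}

For an arbitrary family we use tests at every radius.

\begin{assumption}[Tests at every radius]\label{as:all}
There are $C_0\ge1$, $c>0$ and $\e_n>0$ with $cn\e_n^2\ge1$ such that, for each $\e\ge\e_n$, we have $\bar\Pi(d\le\e)\le C_0e^{cn\e^2}$ and some test $\phi$ satisfies
\[
\E_0\phi+\int_{d>\e}\E_\theta(1-\phi)\,d\bar\Pi\le C_0e^{-cn\e^2}.
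\]
\end{assumption}

This follows from the testing and sieve conditions of~\cite{JHR}; see Proposition~\ref{prop:eta}. Our main theorem replaces it by the next two assumptions.

\begin{assumption}[Structured family]\label{as:struct}
One of the following holds.
\begin{itemize}
\item[(MF)] $\cQ$ consists of all product distributions on $\Theta_1\times\dots\times\Theta_m$, and $d$ is additive.
\item[(LC)] $\Theta$ is a Borel subset of a separable Banach space, every member of $\cQ$ is log-concave, and $d(\theta)$ is a continuous seminorm of $\theta-\theta_0$.
\end{itemize}
\end{assumption}

Case (LC) includes any family of Gaussian measures, in finite or infinite dimension. It also includes Gaussians restricted to convex sets, and gamma laws with shape at least one.

\begin{assumption}[One test]\label{as:one}
For the given $a\in\cA$ and $\gamma\ge0$, there are $\e>0$, a number $H\ge\max\{1,\,n\eta_n,\,\gamma\e,\,\gamma\E_{Q_n}d\}$ and a test $\phi$ such that
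\[
\E_0\phi\le e^{-H},\qquad \bar\Pi(d\le\e)\le e^H,\qquad
\int_{d>\e}(d/\e)^3e^{\gamma\Delta_a}\,\E_\theta(1-\phi)\,d\bar\Pi\le e^{-80H}.
\]
\end{assumption}

Typically $H$ is a small multiple of $n\e^2$. To compare with~\cite{GGV}, take $w=1$, so that the second inequality is trivial. By Cauchy--Schwarz, the third holds if, for one sieve $\Theta_n$,
\[
\sup_{\theta\in\Theta_n,\,d>\e}\E_\theta(1-\phi)\le e^{-162H},\qquad \Pi(\Theta_n^c)\le e^{-162H},\qquad \E_\Pi\big[(d/\e)^6e^{2\gamma\Delta_a}\big]\le e^H.
\]
Up to constants, the first two are the classical conditions for the exact posterior. In particular, the power of the test need not improve with distance. Some moment condition is needed even for (SO) to be finite.

\section{Analysis of the Optimality Gaps}\label{sec:main}

We first bound the error of the RSVB posterior, and then turn to decisions. The first result is for an arbitrary variational family.

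\begin{theorem}\label{thm:all}
Let Assumptions~\ref{as:risk} and~\ref{as:all} hold, and let $t>0$. With probability at least $1-10C_0e^{-t}$, simultaneously for all $a\in\cA$, $\gamma\ge0$ and $Q'\in\cQ$,
\begin{equation}\label{eq:all}
\big(\E_{Q_{a,\gamma}}d^2\big)^{1/2}\le\Big(3\e_n^2+\frac{2\KL(Q'\|\Lambda)+5t}{cn}\Big)^{1/2}+\frac{2\gamma}{cn}.
\end{equation}
If Assumption~\ref{as:var} also holds, then with probability at least $1-11C_0e^{-t}$ the right side can be replaced by
\[
r_n(t,\gamma)=\Big(3\e_n^2+\frac{2\eta_n}{c}+\frac{7t}{\lambda cn}\Big)^{1/2}+\frac{2\gamma}{cn}.
\]
\end{theorem}

Unlike \cite[Theorem 4.1]{JHR}, this requires no lower bound on $R$, no prior tail condition on $R$, and no relation between $\gamma$ and the testing constants. We gain this by using that $d$ dominates $\Delta_a$, which is the case in which that theorem is applied to decisions.

To dispense with tests at large radii, we use the following deterministic inequality.

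\begin{theorem}[Tail transfer]\label{thm:tail}
Let $\nu$ be a measure of mass at most one, and let $Q$ be a probability measure with $K=\KL(Q\|\nu)<\infty$. Suppose that either $d$ is additive and $Q$ is stationary for $\nu$, or $d$ is as in (LC) and $Q$ is log-concave. If $s,L>0$ and $\nu(d>s)\le e^{-L}$, then for every integer $k\ge1$,
\begin{equation}\label{eq:tail}
Q(d>12ks)\le\Big(\frac{5(K+1)}L\Big)^k+2e^{6(K+1)-L}.
\end{equation}
\end{theorem}

The number of blocks does not appear, and no smoothness or convexity of $\nu$ is assumed. The first term cannot be dropped. Indeed, let $\nu=N(0,(I+\one\one^\top)^{-1})$ on $\R^m$ and $d=|\sum_i\theta_i|/\sqrt m$. The mean-field optimum is $Q=N(0,I/2)$, with $K\le0.35m$, and $\nu(d>3)\le e^{-4.5m}$. The second term of~\eqref{eq:tail} therefore vanishes as $m\to\infty$, while the law of $d$ under $Q$ does not depend on $m$.

Letting $k$ grow like $\log s$ turns a polynomial tail of $\nu$ into a moment bound for $Q$.

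\begin{corollary}\label{cor:mom}
In the setting of Theorem~\ref{thm:tail}, suppose that $\nu(d>s)\le e^{-10(K+1)}(r/s)^3$ for all $s\ge r>0$. Then $(\E_Qd^2)^{1/2}\le400r$.
\end{corollary}

This leads to our main theorem.

\begin{theorem}[One test suffices]\label{thm:one}
Fix $a\in\cA$ and $\gamma\ge0$. Under Assumptions~\ref{as:risk}, \ref{as:var}, \ref{as:struct} and~\ref{as:one}, with probability at least $1-6e^{-\lambda H}$,
\[
\big(\E_{Q_{a,\gamma}}d^2\big)^{1/2}\le400\,\e.
\]
\end{theorem}

We now bound the gaps. The argument in~\cite{JHR} uses the RSVB posterior at the random action $\hat a_\gamma$. It is enough to control the RSVB posterior at the fixed action $a_0$.

\begin{theorem}[Optimality gaps]\label{thm:gap}
Under Assumption~\ref{as:risk}, for every $\gamma\ge0$,
\[
\gap(\hat a_\gamma)\le\big(B\,\E_{Q_{a_0,\gamma}}d\big)^{1/(1-\beta)}.
\]
Hence $\gap(\hat a_\gamma)\le(Br)^{1/(1-\beta)}$ in each of the following cases.
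\begin{enumerate}
\item[(i)] Under Assumptions~\ref{as:var} and~\ref{as:all}, it holds with $r=r_n(t,\gamma)$, simultaneously for all $\gamma$, with probability at least $1-11C_0e^{-t}$.
\item[(ii)] Under Assumptions~\ref{as:var}, \ref{as:struct} and~\ref{as:one} at $a=a_0$, it holds with $r=400\e$, with probability at least $1-6e^{-\lambda H}$.
\end{enumerate}
\end{theorem}

For the gap in decisions, suppose that $\gap(a)\ge\kappa\|a-a_0\|^\delta$. With $\beta=0$ we get $\|\hat a_\gamma-a_0\|\le(2r/\kappa)^{1/\delta}$, which has the exponent of \cite[Theorem 4.3]{JHR}. If moreover $\delta>1$ and $|\Delta_a-\Delta_{a_0}|\le\|a-a_0\|\,d$, then Assumption~\ref{as:risk} holds with $\beta=1/\delta$ and $B=\kappa^{-1/\delta}$. This gives
\begin{equation}\label{eq:fast}
\gap(\hat a_\gamma)\le\kappa\,(r/\kappa)^{\delta/(\delta-1)},\qquad\|\hat a_\gamma-a_0\|\le(r/\kappa)^{1/(\delta-1)}.
\end{equation}
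For $\delta=2$, both rates are the squares of the earlier ones.

\subsection{The variational error $\eta_n$}

Assumption~\ref{as:var} is an exponential-moment form of \cite[Assumption 4.1]{JHR}. Part (i) below gives a sufficient condition for it. Part (ii) shows that~\eqref{eq:old} improves even without it.

\begin{proposition}\label{prop:eta}
(i) Inequality~\eqref{eq:var} holds if $\KL(Q_n\|\bar\Pi)+\E_{Q_n}D_{1+\lambda}(P_0^n\|P_\theta^n)\le n\eta_n$.

(ii) Let $d=\sup_a|\Delta_a|$ and $n\e_n^2\ge1$. Suppose that \cite[Assumptions 3.1--3.3]{JHR} hold, that is, for some positive constants $K_0,\dots,K_4,\lambda$:
\begin{itemize}
\item for each $\e>\e_n$ there are a test $\phi$ and a sieve $\Theta_n(\e)$ with $\E_0\phi\le K_0e^{-K_4n\e^2}$, with $\Pi(\Theta_n(\e)^c)\le e^{-K_4n\e^2}$, and with $\E_\theta(1-\phi)\le e^{-K_4n\e^2}$ on $\Theta_n(\e)\cap\{d^2\ge K_1\e^2\}$;
\item $\Pi\{D_{1+\lambda}(P_0^n\|P_\theta^n)\le K_3n\e_n^2\}\ge e^{-K_2n\e_n^2}$.
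\end{itemize}
Let $\eta_n^0=n^{-1}\inf_{Q\in\cQ}\E_0\KL(Q\|\Pi_n)$. There is $C$, depending only on these constants, such that for each $\tau\ge2$, with probability at least $1-C\tau^{-2}$,
\[
\gap(\hat a_\gamma)\le C\tau(\e_n^2+\eta_n^0)^{1/2}+C\gamma/n\qquad\text{for all }\gamma\ge0.
\]
\end{proposition}

\subsection{Sharpness}

One example shows that the exponent in Theorem~\ref{thm:gap}(i), and the dependence of $r_n$ on $\eta_n$, $t$ and $\gamma$, are optimal up to constants.

\begin{proposition}\label{prop:lower}
Fix $\delta>1$ and $s\ge0$. Let the $\xi_i$ be independent $N(\theta,1)$, with $\theta_0=0$ and $\Pi=N(0,1)$. Let $\cQ=\{N(y,\frac1{n+1}):y\ge s\}$, $\cA=[-1,1]$ and $R(a,\theta)=|a|^\delta/\delta+(2+a)\theta/3$. Then Assumptions~\ref{as:risk}--\ref{as:all} hold with $\beta=1/\delta$ and, for $t\ge1$, with $r_n(t,\gamma)\asymp s+\sqrt{t/n}+\gamma/n$. For $\gamma>0$, with probability at least a universal constant times $e^{-t}$,
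\[
\gap(\hat a_\gamma)\ge\frac1\delta\min\Big\{1,\frac{s+\sqrt{t/n}+\gamma/n}{36}\Big\}^{1/(1-\beta)}.
\]
\end{proposition}

Next, Assumption~\ref{as:struct} cannot be removed from Theorem~\ref{thm:one}. The example is a portfolio problem with one asset.

\begin{proposition}\label{prop:fail}
Let the $\xi_i$ be independent with law $N(1,\theta)$, where the true variance is $\theta_0=1$ and $\Pi$ is standard exponential. Let $\cA=[0,1]$, $R(a,\theta)=-a+a^2\theta/2$ and $\gamma\in(0,1]$. With $U_n$ uniform on $[2n^2,2n^2+1]$, let
\[
\cQ=\{(1-n^{-2})Q+n^{-2}U_n:\ Q\text{ a distribution on }(0,\infty)\}.
\]
Then Assumptions~\ref{as:risk} and~\ref{as:var} hold with $d=|\theta-1|$ and $\eta_n=7/n$. For each sufficiently large constant $H$ and all large $n$, Assumption~\ref{as:one} holds at $a_0$ with $\e\asymp\sqrt{H/n}$. Nevertheless, $\gap(\hat a_\gamma)\ge1/8$ almost surely, for every $n$.
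\end{proposition}

\section{Special Cases}\label{sec:special}

\subsection{Naive and loss-calibrated VB}

Naive VB is the case $\gamma=0$, which our theorems cover directly. Taking $R\equiv0$ in Theorem~\ref{thm:one} gives a statement about ordinary variational Bayes: mean-field and log-concave approximations satisfy $\E_Qd^2\lesssim\e^2$ with high probability, under one test, one sieve and a polynomial prior moment. For these families and distances, this removes the requirement in \cite[Theorem 2.1]{ZG} that tests and sieves exist at all radii.

Loss-calibrated VB is the case $\gamma=1$. More generally, $r_n(t,\gamma)$ has the order of $r_n(t,0)$ whenever $\gamma\lesssim n\e_n$. Risk sensitivity up to this level leaves the rate unchanged.

\subsection{Local latent variables}

Suppose that $p_\theta^n(x)=\int p_\theta^n(x,z)\,dz$, and that RSVB is run on the joint posterior of $(\theta,z)$. Replace $\Lambda$ by
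\[
\tilde\Lambda(d\theta,dz)=\frac{p_\theta^n(X,z)}{p_0^n(X)}\,dz\,\bar\Pi(d\theta),
\]
whose $\theta$-marginal is $\Lambda$. The proofs of Theorems~\ref{thm:all}, \ref{thm:one} and~\ref{thm:gap} integrate only functions of $\theta$ against $\Lambda$. They therefore apply unchanged, with tests for the observed-data model. In case (MF) each latent variable is an extra block with $u_i=0$. The $n$ extra blocks cost nothing, because Theorem~\ref{thm:tail} does not depend on $m$.

To verify Assumption~\ref{as:var}, we follow~\cite{PBY} and use $\tilde Q_n=Q_n\otimes P_0^n(dz\mid X)$. This is a product measure if $Q_n$ is one and the pairs $(\xi_i,z_i)$ are independent. We have
\[
\KL(\tilde Q_n\|\tilde\Lambda)=\KL(Q_n\|\bar\Pi)+\E_0\Big[\E_{Q_n}\log\frac{p_0^n(X,z)}{p_\theta^n(X,z)}\,\Big|\,X\Big].
\]
By conditional Jensen, \eqref{eq:var} holds whenever the condition in Proposition~\ref{prop:eta}(i) holds for the complete-data model.

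\section{Applications}\label{sec:app}

From now on the observations are i.i.d. We begin with a result for a fixed model with $\Theta\subset\R^k$, a fixed prior and a fixed risk. Write $\rho=\|\theta-\theta_0\|$ and $w=n^{k/2}$, and consider these conditions.
\begin{itemize}
\item[(P1)] The prior has a bounded Lebesgue density near $\theta_0$.
\item[(P2)] Some bounded statistic $T$ with values in a Euclidean space satisfies $\|\E_\theta T(\xi_1)-\E_0T(\xi_1)\|\ge\rho\wedge1$ for all $\theta$.
\item[(P3)] Assumption~\ref{as:var} holds with fixed $\lambda$, with $\eta_n=O(1/n)$, and with $\E_{Q_n}\rho=O(n^{-1/2})$.
\item[(P4)] For all $a$, we have $\gap(a)\ge\kappa\|a-a_0\|^2$, $|\Delta_a|\le d$ and $|\Delta_a-\Delta_{a_0}|\le\|a-a_0\|\,d$.
\end{itemize}

\begin{theorem}\label{thm:par}
Assume (P1)--(P4). There are $C,c_*>0$, independent of $n$, $t$ and $\gamma$, such that for $t\ge1$ and $\gamma\ge0$, with probability at least $1-Ce^{-t}$,
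\begin{equation}\label{eq:par}
\kappa\|\hat a_\gamma-a_0\|^2\le\gap(\hat a_\gamma)\le C\Big(\frac tn+\frac{\gamma^2}{n^2}\Big)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $d$ is a constant multiple of $\rho\wedge1$, and $\cQ$ is arbitrary;
\item[(b)] $d$ is a constant multiple of $\rho$, Assumption~\ref{as:struct} holds, $t\vee\gamma\le c_*n$, and $\E_\Pi[\rho^3e^{\gamma\Delta_{a_0}}]\le e^{c_*n}$.
\end{enumerate}
\end{theorem}

\subsection{Newsvendor models}

We use the two models of \cite[Sections 6.1 and 6.2]{JHR}. In both, $R(a,\theta)$ is the expectation of $h^\top(a-\xi)^++b^\top(\xi-a)^+$ with positive costs $h,b$. We take $\cA$ to be a compact box with positive coordinates, and $\theta_0$ to be interior to $\Theta$.

In the single-product model, demand is exponential with rate $\theta\in[\underline\theta,\infty)$, where $\underline\theta>0$. The prior is a truncated inverse gamma law, and $\cQ$ consists of gamma laws shifted by $\underline\theta$. In the multi-product model, demand is $N(\theta,\Sigma)$ with known $\Sigma\succ0$, and $\Theta$ is a compact box. The prior is uniform, and $\cQ$ consists of uncorrelated Gaussians restricted to $\Theta$.

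\begin{corollary}\label{cor:nv}
Both models satisfy the hypotheses of Theorem~\ref{thm:par}(a). Hence~\eqref{eq:par} holds for all $n$, $t\ge1$ and $\gamma\ge0$.
\end{corollary}

At confidence $1-1/\tau$, the gap in value is thus $O(\log\tau/n)$ for all $\gamma\le\sqrt n$. The bound in \cite[Theorems 6.1 and 6.3]{JHR} is $O(\tau\sqrt{\log n/n})$ for fixed $\gamma$.

\subsection{Markowitz portfolio selection}

Let the returns of $p$ assets be $N(\mu,\Sigma)$, with $\theta=(\mu,\Sigma)$ unknown and $\Sigma\succ0$. Let $\cA\ne\{0\}$ be a closed convex subset of the Euclidean unit ball, such as the simplex. For $\zeta>0$, set
\[
R(a,\theta)=-a^\top\mu+\zeta\,a^\top\Sigma a.
\]
For $\zeta=\gamma/2$ this equals $\gamma^{-1}\log\E_\theta e^{-\gamma a^\top\xi_1}$, which is the risk through which~\cite{JHR} relates (SO) to~\cite{LXC}. We first show that the tests sought in~\cite{JHR} do not exist.

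\begin{proposition}\label{prop:notest}
Fix $p$ and a prior of full support. For $w\ge1$ and $d\ge\sup_a|\Delta_a|$, Assumption~\ref{as:all} cannot hold for all large $n$ with fixed $c,C_0$ and $\e_n\to0$. Consequently, neither can \cite[Assumptions 3.1 and 3.2]{JHR}.
\end{proposition}

A single test does exist, and so Theorem~\ref{thm:one} applies.

\begin{corollary}\label{cor:mark}
Fix $p$ and $\gamma\ge0$. Let the prior have a positive continuous density, with $\E_\Pi[\rho^3e^{\gamma\Delta_{a_0}}]<\infty$. Let $\cQ$ consist of all products $Q_\mu\otimes Q_\Sigma$, or of all log-concave laws. Then~\eqref{eq:par} holds for all large $n$ and $1\le t\le c_*n$.
\end{corollary}

Corollary~\ref{cor:mom} involves only the tails of the target and its distance to the variational family. It can therefore give rates far below the number of parameters divided by $n$.

\begin{theorem}\label{thm:mark}
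Give $\Sigma$ the Wishart prior with density proportional to $e^{-b\tr\Sigma}$, and let $\mu\mid\Sigma\sim N(0,\Sigma)$. Let $\cQ$ consist of all products $Q_\mu\otimes Q_\Sigma$. Suppose that $0\le\gamma\zeta<b$, $\|\mu_0\|\le M$ and $M^{-1}I\preceq\Sigma_0\preceq MI$. There are $c,C>0$, depending only on $(b,\gamma,\zeta,M)$, with the following property. If $t>0$ and $p+t\le cn$, then with probability at least $1-3e^{-t}$ the optimizers $Q_{a_0,\gamma}$ and $\hat a_\gamma$ exist, and
\[
\frac\zeta M\|\hat a_\gamma-a_0\|^2\le\gap(\hat a_\gamma)\le C\,\frac{p+t}n.
\]
\end{theorem}

The gap is bounded, so integrating the tail gives $\E_0\gap(\hat a_\gamma)\lesssim p/n$ for $p\le cn/2$. When $\cA$ is the unit ball, no decision rule has a better worst-case order. Indeed, for $\Sigma_0=I$ and $\|\mu_0\|\le2\zeta$ we have $\gap(a)=\zeta\|a-\mu_0/(2\zeta)\|^2$. Assouad's lemma \cite[Chapter 2]{Ts} on $\mu_0\in\{\pm n^{-1/2}\}^p$ then gives a lower bound of order $p/n$.

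The restriction on $\gamma$ comes from the problem itself. If $\gamma\zeta>b$, formula~\eqref{eq:tilt} below shows that the objective in (SO) is infinite at every unit vector.

\section{Conclusion}

For mean-field and log-concave families, RSVB needs only the one-radius test used for exact posteriors, together with a prior moment. Its optimality gap has exponential tails, benefits from curvature, and depends on the risk sensitivity through $\gamma/n$.

Some limits remain. Theorem~\ref{thm:one} requires a distance of norm type, and we do not know a version for a general metric such as the Hellinger distance. In the mean-field case it uses exact stationarity, so it does not cover finitely many steps of coordinate ascent. We have not tried to optimize the numerical constants.

\appendix
\section{Proofs}

For a test $\phi$ and a measurable $g\ge0$, Tonelli's theorem gives
\begin{equation}\label{eq:ton}
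\E_0\Big[(1-\phi)\int g\,d\Lambda\Big]\le\int g\,\E_\theta(1-\phi)\,d\bar\Pi.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:all}}

Put $V=cnd^2$, $v=cn\e_n^2+t\ge1+t$ and $Z=\int e^{V/2}d\Lambda$. For $j\ge0$, let $\phi_j$ be the test of Assumption~\ref{as:all} at the radius with $cn\e^2=v+j$. Set $\phi=\sup_j\phi_j$. Then $\E_0\phi\le C_0\sum_je^{-v-j}\le C_0e^{-t}$.

Split $\Theta$ into $\{V\le v\}$ and the shells $\{v+j<V\le v+j+1\}$. By~\eqref{eq:ton},
\[
\E_0[(1-\phi)Z]\le C_0e^{3v/2}+C_0\sum_{j\ge0}e^{(v+j+1)/2-(v+j)}\le4C_0e^{3v/2}.
\]
By Markov's inequality, the event $\{\phi>1/2\}$ has probability at most $2C_0e^{-t}$, and the event $\{\phi\le1/2,\ Z>e^{3v/2+t}\}$ has probability at most $8C_0e^{-t}$. Outside these two events, \eqref{eq:DV} gives, for every $Q$,
\[
\E_Qd^2\le\sigma(Q)^2:=3\e_n^2+\frac{2\KL(Q\|\Lambda)+5t}{cn}.
\]
In particular, every $Q'\in\cQ$ with finite divergence is admissible. For other $Q'$ there is nothing to prove.

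Let $Q=Q_{a,\gamma}$, $x=(\E_Qd^2)^{1/2}<\infty$ and $\sigma=\sigma(Q')$. By~\eqref{eq:opt} and $|\Delta_a|\le d$,
\[
\KL(Q\|\Lambda)\le\KL(Q'\|\Lambda)+\gamma(x+\sigma).
\]
Hence $x^2\le\sigma(Q)^2\le\sigma^2+\frac{2\gamma}{cn}(x+\sigma)$, and so $x\le\sigma+\frac{2\gamma}{cn}$. This is~\eqref{eq:all}. Under Assumption~\ref{as:var}, Markov's inequality gives $\KL(Q_n\|\Lambda)\le n\eta_n+t/\lambda$ with probability at least $1-e^{-t}$. Taking $Q'=Q_n$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:tail} and Corollary~\ref{cor:mom}}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Since $\nu$ has mass at most one, $K\ge0$. Put $\alpha=(K+1)/L$ and $q=5\alpha$. We may assume $q<1$. Applying~\eqref{eq:DV} to $g=L\one_{\{d>s\}}$ shows that every probability measure $Q'$ satisfies
\begin{equation}\label{eq:RS}
L\,Q'(d>s)\le\KL(Q'\|\nu)+\log2.
\end{equation}
In particular, $Q(d>s)\le\alpha<1/5$.

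\medskip\noindent\emph{The log-concave case.} Borell's lemma \cite[Lemma 3.1]{Bo} states the following. If a log-concave probability measure gives mass $\vartheta>1/2$ to a symmetric convex Borel set $A$, then for $x\ge1$ the complement of $xA$ has mass at most $\vartheta((1-\vartheta)/\vartheta)^{(x+1)/2}$. Apply this to the law of $\theta-\theta_0$, the seminorm ball of radius $s$, and $x=12k$. Since $(1-\vartheta)/\vartheta\le q$, we get $Q(d>12ks)\le q^k$.

\medskip\noindent\emph{The mean-field case. Step 1: centering.} Let $\theta,\theta'$ be independent with law $Q$. The variables $Y_i=u_i(\theta_i)-u_i(\theta_i')$ are independent and symmetric, and $\|\sum_iY_i\|>2s$ has probability at most $2\alpha$. L\'evy's inequality \cite[Proposition 2.3]{LT} gives
\[
\Pr\Big(\max_j\Big\|\sum_{i\le j}Y_i\Big\|>2s\Big)\le2\Pr\Big(\Big\|\sum_{i\le m}Y_i\Big\|>2s\Big)\le4\alpha.
\]
Also $Q(d\le s)\ge1-\alpha$. By Fubini's theorem, there is a point $z$ with $d(z)\le s$ at which the conditional probability, given $\theta'=z$, is at most $4\alpha/(1-\alpha)\le q$. Put
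\[
W_i=u_i(\theta_i)-u_i(z_i),\qquad T_j=\sum_{i\le j}W_i,\qquad G=\{\max_j\|T_j\|\le2s\},
\]
with $T_0=0$. Under $Q$ the $W_i$ are independent, and
\begin{equation}\label{eq:G}
Q(G)\ge1-q,\qquad\big|\,d-\|T_m\|\,\big|\le s.
\end{equation}

\noindent\emph{Step 2: the largest block.} Let $E_i=\{\|W_i\|>8s\}$, $J=\sum_i\one_{E_i}$, $\bar J=\E_QJ$ and $\omega=Q(J\ge1)$. We claim that
\begin{equation}\label{eq:omega}
\omega\le2e^{6(K+1)-L}.
\end{equation}
Assume $\omega>0$, and define the size-biased measure $d\tilde Q=(J/\bar J)\,dQ$.

Let $f=\log(dQ/d\nu)$. Each $E_i$ depends only on $\theta_i$, so stationarity gives $\E_Q[f\one_{E_i}]=KQ(E_i)$. Hence $\E_{\tilde Q}f=K$. By independence, $\E_QJ^2\le\bar J+\bar J^2$. Using Jensen's inequality and $\bar J\ge\omega$,
\begin{equation}\label{eq:sb}
\KL(\tilde Q\|\nu)=K+\E_{\tilde Q}\log\frac J{\bar J}\le K+\log\frac{\E_QJ^2}{\bar J^2}\le K+\log\frac2\omega.
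\end{equation}

Next, the event $G_i=\{\|T_{i-1}\|\le2s,\ \|T_m-T_i\|\le4s\}$ contains $G$ and is independent of $E_i$. On $E_i\cap G_i$ we have $\|T_m\|>8s-6s=2s$, and so $d>s$ by~\eqref{eq:G}. Therefore
\[
\tilde Q(d>s)\ge\frac1{\bar J}\sum_iQ(E_i)Q(G_i)\ge1-q.
\]
Insert this and~\eqref{eq:sb} in~\eqref{eq:RS} to get $(1-q)L\le K+\log(4/\omega)$. Since $qL=5(K+1)$, it follows that $\omega\le4e^{6K+5-L}$. This implies~\eqref{eq:omega}.

\medskip\noindent\emph{Step 3: many small blocks.} Set $\tau_0=0$ and $\tau_{j+1}=\min\{l\in(\tau_j,m]:\|T_l-T_{\tau_j}\|>4s\}$, with $\min\emptyset=\infty$. For fixed $i$, the event $\{\max_{l>i}\|T_l-T_i\|>4s\}$ is contained in $G^c$ and is independent of $\{\tau_j=i\}$. Hence $Q(\tau_{j+1}<\infty)\le q\,Q(\tau_j<\infty)$, and $Q(\tau_k<\infty)\le q^k$.

Suppose that $\tau_k=\infty$ and $J=0$. Then $T_m$ is a sum of at most $k-1$ increments $T_{\tau_{j+1}}-T_{\tau_j}$, each of norm at most $4s+8s$, and a final increment of norm at most $4s$. By~\eqref{eq:G}, $d\le12(k-1)s+5s\le12ks$. Thus $Q(d>12ks)\le q^k+\omega$.
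\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mom}]
For $j\ge0$, apply Theorem~\ref{thm:tail} with $s=2^jr$, $L=10(K+1)+j\log8$ and $k=3j+1$. With $x_j=12(3j+1)2^jr$, this gives $Q(d>x_j)\le2\cdot8^{-j}$. Hence
\[
\E_Qd^2\le x_0^2+\sum_{j\ge0}2\cdot8^{-j}x_{j+1}^2=144r^2\Big(1+8\sum_{j\ge0}(3j+4)^22^{-j}\Big)=144\cdot1073\,r^2\le(400r)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:one} and~\ref{thm:gap}}

\begin{lemma}\label{lem:stat}
Let $\nu$ be a finite measure proportional to $e^{\gamma\Delta_a}\Lambda$, and let $\cQ$ consist of all product distributions. Then $Q_{a,\gamma}$ is stationary for $\nu$. So is any minimizer of $\KL(\cdot\|\nu)$ over $\cQ$ with finite value.
\end{lemma}

\begin{proof}
By~\eqref{eq:opt}, $Q=Q_{a,\gamma}$ minimizes $\KL(\cdot\|\nu)$ over admissible distributions. Its divergence is finite, so $f=\log(dQ/d\nu)$ is $Q$-integrable. Let $h$ be a function of $\theta_i$ with $|h|\le1$ and $\E_Qh=0$. For $|x|<1/2$, the measure $Q_x=(1+xh)Q$ is an admissible product distribution, and
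\[
\KL(Q_x\|\nu)=\KL(Q\|\nu)+x\,\E_Q[hf]+O(x^2).
\]
Thus $\E_Q[hf]=0$ for all such $h$, which means that $\E_Q[f\mid\theta_i]$ is constant. The same argument proves the second statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $I=\int_{d>\e}(d/\e)^3e^{\gamma\Delta_a}d\Lambda$. By Markov's inequality and~\eqref{eq:ton}, the events
\[
\{\KL(Q_n\|\Lambda)>2H\},\quad\{\Lambda(d\le\e)>e^{2H}\},\quad\{\phi>\tfrac12\},\quad\{\phi\le\tfrac12,\ I>e^{-79H}\}
\]
have probabilities at most $e^{-\lambda H}$, $e^{-H}$, $2e^{-H}$ and $2e^{-H}$, respectively. Work outside their union, and put $\nu=e^{-4H}e^{\gamma\Delta_a}\Lambda$. Since $\gamma\e\le H$,
\[
\nu(\Theta)\le e^{-H}+e^{-83H}\le1,\qquad\nu(d>s)\le e^{-83H}(\e/s)^3\quad\text{for }s\ge\e.
\]
The distribution $Q_n$ is admissible, so~\eqref{eq:opt} gives
\[
K:=\KL(Q_{a,\gamma}\|\nu)\le4H+\KL(Q_n\|\Lambda)+\gamma\E_{Q_n}d\le7H.
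\]
Hence $10(K+1)\le80H$. In case (MF), $Q_{a,\gamma}$ is stationary for $\nu$ by Lemma~\ref{lem:stat}. In case (LC), it is log-concave. In both cases Corollary~\ref{cor:mom} applies with $r=\e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Write $Q=Q_{a_0,\gamma}$ and $\hat a=\hat a_\gamma$. For $\gamma>0$,
\[
\E_QR(\hat a,\theta)-\frac{\KL(Q\|\Pi_n)}\gamma\le F_\gamma(\hat a)\le F_\gamma(a_0)=\E_QR(a_0,\theta)-\frac{\KL(Q\|\Pi_n)}\gamma.
\]
Thus $\E_QR(\hat a,\theta)\le\E_QR(a_0,\theta)$. For $\gamma=0$ this holds by definition. Therefore
\[
\gap(\hat a)\le\E_Q[\Delta_{a_0}-\Delta_{\hat a}]\le B\,\gap(\hat a)^\beta\,\E_Qd,
\]
which gives the first claim. Parts (i) and (ii) follow from Theorems~\ref{thm:all} and~\ref{thm:one}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:par}}

The tests below are of the kind used for the Bernstein--von Mises theorem \cite[Lemma 10.3]{vdV}.

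\begin{lemma}\label{lem:par}
Under (P1) and (P2), there are $C,c_1>0$ and $r_0\in(0,1)$ with the following properties. For all $\e>0$, we have $\bar\Pi(\rho\wedge1\le\e)\le C(n\e^2)^{k/2}$. For $n^{-1/2}\le\e\le r_0$, some test $\phi$ satisfies
\[
\E_0\phi+\int_{\rho>\e}\psi\,\E_\theta(1-\phi)\,d\bar\Pi\le Ce^{-2c_1n\e^2}
\]
for $\psi=1$. The same bound holds for $\psi=(\rho/\e)^3e^{\gamma g}$ whenever $g\le\rho$, $0\le\gamma\le c_1n\e$ and $\E_\Pi[\rho^3e^{\gamma g}]\le e^{c_1r_0^2n}$.
\end{lemma}

\begin{proof}
Choose $r_0$ so that the prior density is bounded on $\{\rho\le r_0\}$. The first claim follows from this when $\e\le r_0$, and from $\bar\Pi(\Theta)=n^{k/2}$ otherwise.

Let $\bar T=n^{-1}\sum_iT(\xi_i)$ and $\phi=\one\{\|\bar T-\E_0T\|>\e/2\}$. If $\rho>\e$ and $\phi=0$, then $\|\bar T-\E_\theta T\|\ge(\rho\wedge1)/2$. Hoeffding's inequality gives, for some $c_1>0$,
\[
\E_0\phi\le Ce^{-4c_1n\e^2},\qquad\E_\theta(1-\phi)\le Ce^{-4c_1n(\rho\wedge1)^2}\quad\text{for }\rho>\e.
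\]
On $\{\e<\rho\le r_0\}$, both choices of $\psi$ are at most $(\sqrt n\rho)^3e^{c_1n\rho^2}$. This region contributes at most
\[
Ce^{-2c_1n\e^2}\,n^{k/2}\int_{\R^k}(\sqrt n\rho)^3e^{-c_1n\rho^2}d\theta\le C'e^{-2c_1n\e^2}.
\]
The region $\{\rho>r_0\}$ contributes at most $Cn^{(k+3)/2}e^{-3c_1r_0^2n}\le C'e^{-2c_1n\e^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
After rescaling $R$ and $\gamma$, we may assume that $d=\rho\wedge1$ or $d=\rho$. By (P4) and~\eqref{eq:fast}, it is enough to apply Theorem~\ref{thm:gap} with $r\lesssim\sqrt{t/n}+\gamma/n$.

(a) We verify Assumption~\ref{as:all} with $c=2c_1r_0^2$ and $\e_n^2=(1\vee c^{-1})/n$. For $\e\le r_0$, use Lemma~\ref{lem:par} with $\psi=1$. For $r_0<\e<1$, use the test at radius $r_0$; if $n<r_0^{-2}$, use $\phi=0$ and enlarge $C_0$. For $\e\ge1$, the set $\{d>\e\}$ is empty and $\phi=0$ works. By (P3), $r_n(t,\gamma)\lesssim\sqrt{t/n}+\gamma/n$.

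(b) Take $\e=D(\sqrt{t/n}+\gamma/n)$ and $H=c_1n\e^2/50$. Then $H\ge c_1D^2t/50$ and $\gamma\le n\e/D$. For a large constant $D$ we therefore have
\[
H\ge\max\{1,n\eta_n,\gamma\e,t/\lambda\},\qquad\E_{Q_n}d\le\e,\qquad\gamma\le c_1n\e,
\]
as well as $C(n\e^2)^{k/2}\le e^H$ and $Ce^{-2c_1n\e^2}=Ce^{-100H}\le e^{-80H}$. Now choose $c_*\le c_1r_0^2$ so small that $\e\le r_0$. Lemma~\ref{lem:par} with $g=\Delta_{a_0}$ gives Assumption~\ref{as:one} at $a_0$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:eta}, \ref{prop:lower} and~\ref{prop:fail}}

\begin{proof}[Proof of Proposition~\ref{prop:eta}]
(i) Put $\ell_\theta=\log(p_0^n/p_\theta^n)$ and $D_\theta=D_{1+\lambda}(P_0^n\|P_\theta^n)$. Then $\E_0\E_{Q_n}e^{\lambda(\ell_\theta-D_\theta)}=1$ and $\E_0\E_{Q_n}e^{-\ell_\theta}\le1$. So $\ell_\theta$ is almost surely $Q_n$-integrable, and
\[
\KL(Q_n\|\Lambda)=\KL(Q_n\|\bar\Pi)+\E_{Q_n}\ell_\theta\le n\eta_n+\E_{Q_n}(\ell_\theta-D_\theta).
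\]
Jensen's inequality now gives~\eqref{eq:var}.

(ii) Take $w=1$. The test and sieve at radius $\e/\sqrt{K_1}$ give Assumption~\ref{as:all} with $C_0=K_0+2$, $c=K_4/K_1$, and $\e_n$ multiplied by a constant.

R\'enyi divergences increase with their order, so we may assume $\lambda\le1$. Let $\Pi'$ be the prior conditioned on the R\'enyi neighborhood in the statement. The proof of (i) applies to $\Pi'$. So with probability at least $1-e^{-t}$,
\[
-\log\Lambda(\Theta)\le\KL(\Pi'\|\Lambda)\le(K_2+K_3)n\e_n^2+t/\lambda.
\]
Choose $Q'\in\cQ$ with $\E_0\KL(Q'\|\Pi_n)\le n\eta_n^0+1$. Then $\KL(Q'\|\Pi_n)\le\tau^2(n\eta_n^0+1)$ with probability at least $1-\tau^{-2}$. With $t=2\log\tau$, the two bounds give $\KL(Q'\|\Lambda)\le C\tau^2n(\e_n^2+\eta_n^0)$. Apply~\eqref{eq:all}, and then Theorem~\ref{thm:gap} with $\beta=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here $a_0=0$ and $\gap(a)=|a|^\delta/\delta$. Since $\delta^{1/\delta}<3$, Assumption~\ref{as:risk} holds with $d=|\theta|$, $B=1$ and $\beta=1/\delta$.

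Take $w=\sqrt n$. The test $\one\{|\bar\xi|>\e/2\}$ has type I error at most $2e^{-n\e^2/8}$. Its type II error at $|\theta|>\e$ is at most $e^{-n\theta^2/8}$. So Assumption~\ref{as:all} holds with $c=1/16$, $C_0=5$ and $\e_n=4/\sqrt n$.

Let $N=n+1$, and let $Q_n$ be the member of $\cQ$ with mean $s$. Then $\KL(Q_n\|\bar\Pi)\le(s^2+1)/2$ and $\E_{Q_n}\ell_\theta=-s\sum_i\xi_i+n(s^2+1/N)/2$. So Assumption~\ref{as:var} holds with $\lambda=1$ and $\eta_n=2s^2+1/n$.

The posterior is Gaussian with mean $\hat y=\sum_i\xi_i/N$ and variance $1/N$. Hence
\[
F_\gamma(a)=\frac{|a|^\delta}\delta+\max_{y\ge s}\Big\{\frac{(2+a)y}3-\frac{N(y-\hat y)^2}{2\gamma}\Big\}.
\]
The maximizer is $y_a=\max\{s,\hat y+\gamma(2+a)/(3N)\}$, and $F_\gamma'(a)=\operatorname{sgn}(a)|a|^{\delta-1}+y_a/3$. The event $\{\sum_i\xi_i\ge\sqrt{nt}\}$ has probability at least a universal constant times $e^{-t}$. On it, $y_a/3\ge x:=(s+\sqrt{t/n}+\gamma/n)/36$ for all $a$. So $F_\gamma'(a)>0$ for $a>-x^{1/(\delta-1)}$, and $|\hat a_\gamma|\ge(1\wedge x)^{1/(\delta-1)}$.
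\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Here $a_0=1$, $\gap(a)=(1-a)^2/2$ and $|\Delta_a|\le d$. Take $w=\sqrt n$, and let $Q_n$ be the member of $\cQ$ for which $Q$ is uniform on $[1,1+n^{-1/2}]$. Then $\E_{Q_n}d\le3$. By convexity, $\KL(Q_n\|\bar\Pi)\le2+n^{-2}(2n^2+1)\le5$. For $\theta\ge1$,
\[
D_2(P_0^n\|P_\theta^n)=n\log\frac\theta{\sqrt{2\theta-1}}\le n\min\Big\{\frac{(\theta-1)^2}2,\log\theta\Big\}.
\]
So $\E_{Q_n}D_2\le\frac12+n^{-1}\log(2n^2+1)\le2$, and Proposition~\ref{prop:eta}(i) gives $\eta_n=7/n$.

Condition (P1) is clear, and (P2) holds for a multiple of $\one\{|\xi_1-1|\le1\}$. Also $\E_\Pi[d^3e^{\gamma\Delta_{a_0}}]<\infty$. Lemma~\ref{lem:par} with $\e^2=50H/(c_1n)$ then gives Assumption~\ref{as:one}.

The likelihood is almost surely bounded in $\theta$, and $\E_\Pi e^{\theta/2}<\infty$. So $F_\gamma$ is finite on $\cA$. Every $Q'\in\cQ$ has $\E_{Q'}\theta\ge2$. For $a\ge1/2$ this gives
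\[
\E_{Q'}[R(a,\theta)-R(\tfrac12,\theta)]=(a-\tfrac12)\big\{\tfrac12(a+\tfrac12)\E_{Q'}\theta-1\big\}\ge(a-\tfrac12)^2.
\]
Hence $F_\gamma(a)\ge F_\gamma(\frac12)+(a-\frac12)^2$ for such $a$. Therefore $\hat a_\gamma\le1/2$ and $\gap(\hat a_\gamma)\ge1/8$.
\end{proof}

\subsection{Newsvendor models}

\begin{proof}[Proof of Corollary~\ref{cor:nv}]
\emph{Single product.} We have $R=ha-h/\theta+(b+h)e^{-a\theta}/\theta$ and $\partial_aR=h-(b+h)e^{-a\theta}$. Both are bounded and Lipschitz in $\theta\ge\underline\theta$, uniformly on $\cA$. Also $\partial_a^2R(a,\theta_0)$ is bounded away from zero. This gives (P4) with $d$ a multiple of $\rho\wedge1$. Condition (P1) is clear. Condition (P2) holds for a multiple of $\one\{\xi_1>1\}$, which has mean $e^{-\theta}$.

For (P3), let $Q_n$ be the shifted gamma law with shape $n$ and rate $n/(\theta_0-\underline\theta)$. It has mean $\theta_0$, variance $O(1/n)$ and density at most $C\sqrt n$. The prior density $\pi$ satisfies $-\log\pi(\theta)\le C(1+\theta)$, so $\KL(Q_n\|\bar\Pi)\le C'$. Finally,
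\[
\E_{Q_n}\ell_\theta=n\,\E_{Q_n}\log(\theta_0/\theta)\le\frac{n\operatorname{Var}_{Q_n}(\theta)}{2\underline\theta^2}
\]
is deterministic and bounded.

\emph{Several products.} Here $R(a,\theta)=\sum_jg_j(a_j-\theta_j)$, where each $g_j$ is smooth with $g_j''>0$. Compactness gives (P4). Condition (P1) is clear, and (P2) holds for a multiple of $(\one\{\xi_{1,j}\le\theta_{0,j}\})_j$. Let $Q_n$ be $N(\theta_0,I/n)$ restricted to $\Theta$. Its density is at most $Cn^{k/2}$, and $\E_{Q_n}\rho^2\le C/n$. So $\KL(Q_n\|\bar\Pi)\le C'$, and $\E_{Q_n}\ell_\theta$ is a Gaussian variable with bounded mean and variance. This gives (P3).
\end{proof}

\subsection{Markowitz portfolio selection}

Matrix norms are operator norms, and we use the norm $\rho=\|\mu-\mu_0\|+\|\Sigma-\Sigma_0\|$. For fixed $p$ it is equivalent to the Euclidean one. Since $\cA$ is convex and lies in the unit ball,
\begin{equation}\label{eq:P4}
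\text{(P4) holds with }d=(1+2\zeta)\rho\text{ and }\kappa=\zeta\lambda_{\min}(\Sigma_0).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:notest}]
Let $U_s=\{\|\mu-\mu_0\|<1,\ sI\prec\Sigma\prec2sI\}$, so that $\Pi(U_s)>0$. For large $s$ we have $d>c's$ on $U_s$, where $c'>0$ does not depend on $s$. For $s\ge2\|\Sigma_0\|+1$, $\theta\in U_s$ and all $x\in\R^p$,
\[
(x-\mu)^\top\Sigma^{-1}(x-\mu)\le(x-\mu_0)^\top\Sigma_0^{-1}(x-\mu_0)+2.
\]
Hence $p_\theta^n\ge(Cs)^{-np/2}p_0^n$ pointwise, for some $C\ge1$. Every test therefore satisfies
\[
\E_0\phi+\int_{U_s}\E_\theta(1-\phi)\,d\bar\Pi\ge\Pi(U_s)(Cs)^{-np/2}.
\]
Fix $s$ with $c(c's)^2>\frac p2\log(Cs)$. For large $n$, this contradicts Assumption~\ref{as:all} at $\e=c's$. The last statement follows from the proof of Proposition~\ref{prop:eta}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mark}]
We check the hypotheses of Theorem~\ref{thm:par}(b). Condition (P1) is clear and (P4) is~\eqref{eq:P4}. Near $\theta_0$, the one-observation divergence $D_2$ is smooth and has its minimum value zero at $\theta_0$, so it is $O(\rho^2)$. The uniform law on a cube around $\theta_0$ with side of order $n^{-1/2}$ belongs to both families. It gives (P3) by Proposition~\ref{prop:eta}(i).

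For (P2), let $v$ range over the vectors $e_i+e_j$ with $i\le j$. Let $(m_v,s_v)$ be the mean and standard deviation of $v^\top\xi_1$ under $\theta$, and let $(m_v^0,s_v^0)$ be those under $\theta_0$. The indicators of $\{v^\top\xi_1\le m_v^0\pm s_v^0\}$ have means $\Phi(z_\pm)$, where $z_\pm=(m_v^0\pm s_v^0-m_v)/s_v$. We can invert this:
\[
s_v=\frac{2s_v^0}{z_+-z_-},\qquad m_v=m_v^0-\frac{s_v(z_++z_-)}2.
\]
The numbers $(m_v,s_v^2)$ determine $\theta$ linearly. So if all the means are within a sufficiently small $x$ of $\Phi(\pm1)$, then $\rho\le Cx$. A multiple of this vector of indicators satisfies (P2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mark}]
Constants depend only on $(b,\gamma,\zeta,M)$, and $c$ is taken small. Put $u=p+t$, $\e=\sqrt{u/n}$ and $N=n+1$.

We use two standard facts. The singular values of an $l\times p$ standard Gaussian matrix $G$, $l\ge p$, lie within $\sqrt p+\sqrt{2x}$ of $\sqrt l$ with probability at least $1-2e^{-x}$ \cite[Corollary 5.35]{Ve}. A standard Gaussian vector $Z\in\R^p$ has norm at most $\sqrt p+\sqrt{2x}$ with probability at least $1-e^{-x}$. So there is $c_2>0$ such that, for $n-p-1\le l\le n$ and $p\le x\le c_2n$, with probability at least $1-3e^{-x}$,
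\begin{equation}\label{eq:gauss}
\|G^\top G/n-I\|\le C\sqrt{x/n}\le\tfrac12,\qquad\|Z\|\le3\sqrt x.
\end{equation}

\noindent\emph{Step 1: the data.} Define
\[
\hat\mu=\frac{n\bar\xi}N,\qquad S=\frac1n\sum_i(\xi_i-\bar\xi)(\xi_i-\bar\xi)^\top+\frac{\bar\xi\bar\xi^\top}N.
\]
Apply~\eqref{eq:gauss} with $l=n-1$ and $x=u$. With probability at least $1-3e^{-t}$, we have $S\succ0$ and $\|\hat\mu-\mu_0\|+\|S-\Sigma_0\|\le C\e$. Fix such a sample.

\medskip\noindent\emph{Step 2: the tilted posterior.} Let $\mathsf I$ be the law of $nS^{1/2}(G^\top G)^{-1}S^{1/2}$ with $l=n-p-1$. This is the inverse Wishart law with density proportional to $|\Sigma|^{-n/2}e^{-n\tr(S\Sigma^{-1})/2}$. Its moments satisfy
\begin{equation}\label{eq:IW}
\E_{\mathsf I}\Sigma=\frac{nS}{n-2p-2}\preceq2S,\qquad\E_{\mathsf I}\Sigma^{-1}=\frac{l}{n}\,S^{-1}\preceq S^{-1}.
\end{equation}
Let $\nu$ be the probability measure proportional to $e^{\gamma R(a_0,\theta)}\Pi_n$. Completing the square shows that, under $\nu$,
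\begin{equation}\label{eq:tilt}
\begin{gathered}
\mu=\hat\mu-\frac{\gamma\Sigma a_0}N+\frac{\Sigma^{1/2}Z}{\sqrt N},\qquad\Sigma\sim\nu_\Sigma=z^{-1}e^{-\tr(W\Sigma)}\,\mathsf I,\\
W=bI-\Big(\gamma\zeta+\frac{\gamma^2}{2N}\Big)a_0a_0^\top.
\end{gathered}
\end{equation}
Here $Z$ is standard Gaussian and independent of $\Sigma$, and $z$ is a normalizing constant. Since $\gamma\zeta<b$ and $n\ge1/c$, we have $c_3I\preceq W\preceq bI$ with $c_3>0$. By~\eqref{eq:IW} and Jensen's inequality,
\[
0\le-\log z\le\E_{\mathsf I}\tr(W\Sigma)\le Cp.
\]
Consequently, for some $C_1$,
\begin{equation}\label{eq:dens}
\frac{d\nu_\Sigma}{d\mathsf I}\le e^{C_1p-c_3\|\Sigma\|},\qquad\KL(\mathsf I\|\nu_\Sigma)\le Cp.
\end{equation}

\noindent\emph{Step 3: the distance to the family.} Let $Q'$ be the product of $\mathsf I$ and the Gaussian law with mean $\hat\mu$ and covariance $S/N$. By the chain rule,
\[
\KL(Q'\|\nu)=\KL(\mathsf I\|\nu_\Sigma)+\frac12\E_{\mathsf I}\Big[\tr(\Sigma^{-1}S)-p+\log\det(\Sigma S^{-1})+\frac{\gamma^2}Na_0^\top\Sigma a_0\Big].
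\]
Use $\log\det(\Sigma S^{-1})\le\tr(\Sigma S^{-1})$ and~\eqref{eq:IW}. After enlarging $C_1$, we get $\KL(Q'\|\nu)+1\le C_1p$. As $Q'$ has finite first moments, it is admissible.

\medskip\noindent\emph{Step 4: the tails of $\nu$.} Let $u\le x\le c_2n$. On the event~\eqref{eq:gauss}, the representations of $\Sigma$ and $\mu$ in Step 2, together with Step 1, give $\rho\le C_2\sqrt{x/n}$. Put $s_1=C_2\sqrt{c_2}$. By~\eqref{eq:dens},
\[
\nu(\rho>s)\le3e^{C_1p-ns^2/C_2^2}\qquad\text{for }C_2\e\le s\le s_1.
\]
Also $\rho\le C(1+\|\Sigma\|)(1+\|Z\|/\sqrt n)$, so~\eqref{eq:dens} gives $\E_\nu\rho^6\le Ce^{C_1p}$. Hence, for $s>s_1$,
\[
\nu(\rho>s)\le\nu(\rho>s_1)^{1/2}\big(s^{-6}\E_\nu\rho^6\big)^{1/2}\le Ce^{C_1p-c_2n/2}s^{-3}.
\]
Let $r=D\e$ with $D\ge C_2\vee1$, so that $nr^2\ge1$. We have $e^{-ns^2/(2C_2^2)}\le C(ns^2)^{-3/2}$ and $e^{-c_2n/4}\le Cn^{-3/2}$. The last two displays therefore give, for all $s\ge r$,
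\[
\nu(\rho>s)\le Ce^{C_1p}\max\big\{e^{-D^2u/(2C_2^2)},\,e^{-c_2n/4}\big\}(r/s)^3\le e^{-10C_1p}(r/s)^3,
\]
provided $D$ is large and $c$ is small.

\medskip\noindent\emph{Step 5: conclusion.} The distance $\rho$ is additive for the blocks $(\mu,\Sigma)$. By Step 4 and Corollary~\ref{cor:mom}, every $Q$ that is stationary for $\nu$ and has $\KL(Q\|\nu)\le\KL(Q'\|\nu)$ satisfies $\E_Q\rho\le400D\e$.

The sublevel sets of $\KL(\cdot\|\nu)$ are weakly compact, and the set of product measures is weakly closed. So a minimizer over $\cQ$ exists. It is stationary by Lemma~\ref{lem:stat}, so it has a finite first moment and is admissible. Thus $Q_{a_0,\gamma}$ exists, and every choice of it satisfies $\E_{Q_{a_0,\gamma}}\rho\le400D\e$. For $\gamma>0$, the function $F_\gamma$ is a supremum of continuous functions on the compact set $\cA$ and is finite at $a_0$, so $\hat a_\gamma$ exists. For $\gamma=0$, the expected risk is continuous. Theorem~\ref{thm:gap}, \eqref{eq:fast} and~\eqref{eq:P4} now give $\gap(\hat a_\gamma)\le C\e^2$.
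\end{proof}

\end{document}
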